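\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Prob{{\mathbb P}}
\def\eps{{\varepsilon}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Exact Accuracy of Differentiable Bayesian Regret\\ for Epsilon-Greedy Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation platform that runs epsilon-greedy must decide how much traffic to randomize in each period. Che, Ceylan, McInerney and Kallus (2025) choose these rates by minimizing a differentiable approximation of Bayesian regret. They bound its error over $n$ users by $O(n^{1/4}\log(1/\delta))$. We show that the error in fact vanishes, and we determine its size. It is $(\Gamma+o(1))/n$ for an explicit constant $\Gamma>0$. This rate holds if and only if the user embeddings have a finite fourth moment. When regret is evaluated at the realized design matrices, the error is $O(\sqrt{\log(1/\delta)/n})$ for bounded embeddings, and a central limit theorem shows that this order in $n$ is also sharp. Our main tool is a finite-sample inequality valid for all schedules and batch sizes. It also implies that, in the large-batch regime of the original theorem, the optimized schedule and model-predictive control have true Bayesian regret at most an additive constant above that of the best fixed schedule.
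\end{abstract}

\section{Introduction}

When new items enter a recommendation system, the platform has no data on which users will like them. A common remedy is to show uniformly random items to a fraction $\eps_t$ of the users in period $t$, and to serve the others greedily. A higher rate costs reward today and improves the model tomorrow. The right balance depends on the horizon and on how traffic is spread over it.

Che, Ceylan, McInerney and Kallus~\cite{source} treat the choice of rates as an optimization problem in a Bayesian linear contextual bandit. The Bayesian regret $J$ depends on the rates through random design matrices. Replacing these matrices by their means gives an objective $\overline J$ that can be minimized by stochastic gradient descent, either once or after every batch (model-predictive control, MPC). Their approximation theorem bounds the error of this replacement by $O(n^{1/4}\log(1/\delta))$ with probability $1-\delta$. It assumes bounded embeddings, fixed positive rates, and batches proportional to the number of users $n$. Two questions remain:
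\begin{itemize}
\item \textbf{Size of the error.} The bound grows with $n$ and comes with no lower bound. How accurate is $\overline J$?
\item \textbf{Quality of the decisions.} Optimized rates may be zero or may shrink with $n$, and MPC plans from posteriors that also change with $n$. A theorem for fixed rates and a fixed prior covers neither case. Does minimizing $\overline J$ make $J$ nearly minimal?
\end{itemize}
We answer both. Our contributions are the following.
\begin{itemize}
\item We prove an explicit finite-sample bound for every schedule and every sequence of batch sizes (Theorem~\ref{thm:finite}). In the regime of~\cite{source} it improves $n^{1/4}$ to $n^{-1}$.
\item We compute $\lim n(J-\overline J)$. The limit is positive for every nontrivial schedule, and it is finite exactly when the embeddings have four moments (Theorem~\ref{thm:exact}). Hence neither the rate nor the moment condition can be improved.
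\item At the realized design matrices we obtain the sharp order $n^{-1/2}$ (Theorem~\ref{thm:realized}).
\item We extend the $O(1/n)$ bound to correlated priors and non-Gaussian noise (Proposition~\ref{prop:robust}).
\item We show that the optimized schedule and MPC lose only an additive constant against the best fixed schedule, unless batch sizes grow very abruptly (Theorem~\ref{thm:opt}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} describes the model. Section~\ref{sec:accuracy} states the approximation results, and Section~\ref{sec:opt} applies them to optimization. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. Proofs are collected in Appendix~\ref{sec:appendix}.

\section{Related Work}
\label{sec:related}

Our results connect Bayesian planning of batched experiments with the analysis of random designs.

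\paragraph{Planning in Batched Experiments}
The model, the objective $\overline J$ and the two algorithms that we analyze are due to~\cite{source}. We know of no sharper bound on $J-\overline J$ than the one given there. Their approach builds on the large-batch Gaussian limits of Che and Namkoong~\cite{chenamkoong} and Che, Jiang, Namkoong and Wang~\cite{chejiang}. Those papers show that, within the limiting model, re-planning does no worse than a static allocation. Our MPC proof uses the same telescoping argument, which is classical for open-loop feedback control~\cite{bertsekas}. What we add is control of the difference between the planning model and the actual experiment.

\paragraph{Random Designs and Inversion Bias}
The second-order bias of an inverse sample covariance matrix is well studied. Mourtada~\cite{mourtada} bounds it for least squares under fourth-moment and small-ball conditions, and Mourtada and Rosasco~\cite{ridge} treat ridge regression. Derezi\'nski et al.~\cite{derezinski} and Niu et al.~\cite{niu} characterize and correct it for sketching and sampling. We borrow the resolvent expansion from this literature, along with the observation that fourth moments control the lower tail of a design~\cite{oliveira}. These works concern linear functionals of the inverse. Regret is a nonlinear functional of $K$ dependent inverses, and the value of information need not be concave~\cite{radner}, so Jensen's inequality alone does not give even the sign of the error. General comparisons of Gaussian maxima~\cite{chatterjee} lose a square root, as does the proof in~\cite{source}. Lemma~\ref{lem:max} avoids that loss. Our reading of the error as a number of lost observations follows the notion of deficiency of Hodges and Lehmann~\cite{hodges}.

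\section{Setting}
\label{sec:setting}

There are $K\ge2$ items and $T\ge2$ periods. In period $t$, a batch of $n_t\ge1$ users arrives, and $n=\sum_tn_t$. The user embeddings $X_i$ are iid with law $\mu$, where $0<\E\|X\|^2<\infty$. Assigning item $A_i$ yields reward $R_i=X_i^\top\theta_{A_i}+\eta_i$. Each user in period $t$ independently joins the explore group ($\xi_i=1$) with probability $\eps_t\in[0,1]$, and then receives a uniformly random item. The other users receive the item with the largest posterior mean reward, computed from earlier batches. We use the three modelling assumptions of~\cite{source}.

\begin{assumption}\label{ass:noise}
The $\eta_i$ are iid $N(0,s^2)$, independent of $\theta$, the embeddings and the randomization.
\end{assumption}
\begin{assumption}\label{ass:explore}
Only observations from the explore group enter the posterior.
\end{assumption}
\begin{assumption}\label{ass:prior}
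Under the prior, the $\theta_a\sim N(\beta_a,\Sigma_a)$ are independent, with $\Sigma_a\succ0$.
\end{assumption}

\paragraph{Normalization}
Write $\E XX^\top=UU^\top$ with $U$ of full column rank $d$. Then $X=UX'$ almost surely, with $\E X'X'^\top=I$. Passing to $X'$ and $\theta_a'=U^\top\theta_a/s$ divides regret and its approximation by $s$ and changes nothing else. We therefore assume throughout that
\[
\E XX^\top=I_d,\qquad s=1 .
\]
In these coordinates, let $\nu_->0$ and $\nu_+$ be the smallest and largest eigenvalues among the $\Sigma_a$, and put
\[
M=\E[\|X\|^2XX^\top],\qquad \kappa=\|M\|_{\rm op},
\]
with $\kappa=\infty$ if $\E\|X\|^4=\infty$. The boundedness assumption of~\cite{source} becomes $\|X\|^2\le L$ for some $L$, and it implies $\kappa\le L$.

\paragraph{Regret and its Approximation}
Let $G_{t,a}=\sum_i\xi_i\one\{A_i=a\}X_iX_i^\top$, where the sum is over the users before period $t$. Its mean is $k_tI$, where
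\[
k_t=\frac1K\sum_{l<t}n_l\eps_l
\]
is the expected number of observations per item. Given designs $G=(G_1,\dots,G_K)$, the posterior mean rewards of a user $x$ are independent Gaussians with means $x^\top\beta_a$ and variances
\[
\sigma_a(x,G_a)^2=x^\top\big(\Sigma_a-(\Sigma_a^{-1}+G_a)^{-1}\big)x .
\]
For a fresh $X\sim\mu$ and iid standard normal $Z_a$, define
\[
V(G)=\E_{X,Z}\max_a\{X^\top\beta_a+\sigma_a(X,G_a)Z_a\},\qquad \overline V(k)=V(kI,\dots,kI).
\]
Let $V^*=\E\max_aX^\top\theta_a=\lim_{k\to\infty}\overline V(k)$, and let $\rho=V^*-K^{-1}\sum_a\E X^\top\beta_a$ be the regret of one random assignment. The regret formula of~\cite{source} is $J=\E\widehat J$, and their approximation is $\overline J$, where
\begin{align*}
\widehat J(\eps)&=\sum_tn_t\big[\eps_t\rho+(1-\eps_t)(V^*-V(G_t))\big],\\
\overline J(\eps)&=\sum_tn_t\big[\eps_t\rho+(1-\eps_t)(V^*-\overline V(k_t))\big].
\end{align*}
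The theorem of~\cite{source} is stated for $J$, but its probability refers to the designs, so its proof bounds $\widehat J-\overline J$. We treat both quantities. Only the \emph{active} periods $\mathcal T=\{t:k_t>0,\ \eps_t<1\}$ contribute:
\begin{equation}\label{eq:diff}
\widehat J-\overline J=\sum_{t\in\mathcal T}n_t(1-\eps_t)\big(\overline V(k_t)-V(G_t)\big).
\end{equation}

In the \emph{proportional regime}, $n\to\infty$ and $n_t/n\to\lambda_t>0$, with everything else fixed. This includes the regime of~\cite{source}. The letter $C$ denotes constants that depend only on $K$, $\mu$, the prior and the noise law. They never depend on $T$, the batch sizes or the schedule.

\section{Accuracy of Differentiable Bayesian Regret}
\label{sec:accuracy}

We first linearize the expected maximum. The remainder below is quadratic and separates across items, so the dependence among the $K$ designs will play no role.

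\begin{lemma}\label{lem:max}
Fix $m\in\R^K$ and let $f(\sigma)=\E\max_a(m_a+\sigma_aZ_a)$. On $(0,\infty)^K$, $f$ has continuous partial derivatives $g_a\in(0,1)$ with $\sum_ag_a\le\sqrt{2\log K}$. For all $\bar\sigma\in(0,\infty)^K$ and $\sigma\in[0,\infty)^K$,
\begin{equation}\label{eq:max}
0\le f(\sigma)-f(\bar\sigma)-\sum_ag_a(\bar\sigma)(\sigma_a-\bar\sigma_a)\le4\sum_a\frac{(\sigma_a-\bar\sigma_a)^2}{\bar\sigma_a}.
\end{equation}
\end{lemma}

In particular, $V$ is nondecreasing in each $G_a$ in the semidefinite order.

Next we study a single item. A \emph{design of size $k$} is a matrix $k'I+\sum_ib_iX_iX_i^\top$, where $k'\ge0$, the finitely many $b_i\sim\mathrm{Ber}(p_i)$ and $X_i\sim\mu$ are all independent, and $k'+\sum_ip_i=k$. Each $G_{t,a}$ is a design of size $k_t$ with $k'=0$. We will need $k'>0$ for MPC. For $k>0$ define
\begin{align*}
\psi(k)&=\min\{1,\,d\exp(-k/(8\kappa))\},&
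h(k)&=8\kappa+3k(1+k\nu_+)\psi(k),\\
u(k)&=\sqrt{\frac{d\log K}{2k^3(1+k\nu_-)}},&
e(k)&=\frac{5\kappa}{k^{3/2}(1+k\nu_-)^{3/2}}+\sqrt{\nu_+}\,\psi(k).
\end{align*}
If $\kappa<\infty$, then $\bar h=\sup_kh(k)$ is finite and $h(k)\to8\kappa$ exponentially fast. Also $u(k)\le Ck^{-2}$ and $e(k)\le C\min\{k^{-2},k^{-3}\}$.

\begin{lemma}\label{lem:design}
Let $\kappa<\infty$ and $x\ne0$, and let $G_a$ be a design of size $k>0$. Write $\sigma=\sigma_a(x,G_a)$ and $\bar\sigma=\sigma_a(x,kI)$. Then
\[
0\le\E[\bar\sigma-\sigma]\le h(k)\frac{\partial\bar\sigma}{\partial k},
\qquad
\frac{\E(\sigma-\bar\sigma)^2}{\bar\sigma}\le\|x\|\,e(k).
\]
\end{lemma}

Combining the two lemmas gives our first main result.

\begin{theorem}[Finite-sample error]\label{thm:finite}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:prior} hold and $\kappa<\infty$. Let $G_1,\dots,G_K$ be designs of size $k>0$ with any joint distribution. Then
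\begin{equation}\label{eq:finite}
-4K\sqrt d\,e(k)\ \le\ \overline V(k)-\E V(G)\ \le\ h(k)\overline V'(k)\ \le\ h(k)u(k).
\end{equation}
Consequently, for all batch sizes and all $\eps\in[0,1]^T$,
\begin{equation}\label{eq:rate}
|J(\eps)-\overline J(\eps)|\le C\sum_{t\in\mathcal T}\frac{n_t(1-\eps_t)}{k_t^2}.
\end{equation}
\end{theorem}

In the proportional regime, \eqref{eq:rate} is $O(1/n)$. Replacing $\nu_-$ by $0$ in \eqref{eq:finite} gives $O(n^{-1/2})$ uniformly over all prior means and all covariances $0\prec\Sigma_a\preceq\nu_+I$. This class contains every posterior that the platform can reach.

The derivative $\overline V'(k)$ is the marginal value of one observation per item. So \eqref{eq:finite} says that, for large $k$, randomness in the design costs at most about $8\kappa$ observations per item. This form of the bound is what Section~\ref{sec:opt} needs.

We now identify the leading constant. Let $\sigma_a^*(x)=(x^\top\Sigma_ax)^{1/2}$, and let $g_a^*(x)$ be the derivative in Lemma~\ref{lem:max} at $\sigma^*(x)$, with $m_b=x^\top\beta_b$ for all $b$. Put
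\[
W_a=\E\Big[\frac{g_a^*(X)}{2\sigma_a^*(X)}XX^\top\Big],\qquad W=\sum_aW_a,\qquad
\alpha_t=\sum_{l<t}\frac{\lambda_l\eps_l}{K},\qquad
\gamma_t=\sum_{l<t}\frac{\lambda_l\eps_l^2}{K^2}.
\]
Here and below, integrands are zero at $X=0$. Each $W_a$ is finite and positive definite.

\begin{theorem}[Exact error]\label{thm:exact}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:prior} hold and $\mathcal T\ne\emptyset$. In the proportional regime, $J-\overline J\to0$ and
\[
n(J-\overline J)\ \longrightarrow\ \Gamma=\sum_{t\in\mathcal T}\frac{\lambda_t(1-\eps_t)}{\alpha_t^2}
\Big(\E\big[\|X\|^2X^\top WX\big]-\frac{\gamma_t}{\alpha_t}\tr W\Big)\in(0,\infty].
\]
The limit is finite if and only if $\E\|X\|^4<\infty$.
\end{theorem}

If $\mathcal T$ is empty, then $J=\overline J$. In every other case, $\overline J$ eventually underestimates regret, by at least a constant times $1/n$. Before averaging over the designs there is also a mean-zero fluctuation, which is typically larger.

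\begin{theorem}[Error at the realized designs]\label{thm:realized}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:prior} hold.
\begin{itemize}
\item[(a)] Let $\|X\|^2\le L$ almost surely, $\delta\in(0,1)$ and $\Lambda=\log(2dKT/\delta)$. If $k_t\ge12L\Lambda$ for all $t\in\mathcal T$, then with probability at least $1-\delta$,
\[
|\widehat J-\overline J|\le5\sqrt{L\Lambda d\log K}\sum_{t\in\mathcal T}\frac{n_t(1-\eps_t)}{k_t\sqrt{1+k_t\nu_-}} .
\]
In the proportional regime this is $O(\sqrt{\Lambda/n})$.
\item[(b)] If $\kappa<\infty$, then in the proportional regime $\sqrt n(\widehat J-\overline J)\Rightarrow N(0,v^2)$, where
\[
v^2=\sum_l\lambda_l\Big(\sum_{t\in\mathcal T,\,t>l}\frac{\lambda_t(1-\eps_t)}{\alpha_t^2}\Big)^2\operatorname{Var}\big(\xi^{(l)}X^\top W_AX\big).
\]
Here $\xi^{(l)}\sim\mathrm{Ber}(\eps_l)$, the uniform item $A$, and $X$ are independent.
\end{itemize}
\end{theorem}

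We have $v>0$ whenever $0<\eps_l<1$ and $\eps_t<1$ for some $l<t$, as for any constant rate in $(0,1)$. So the order $n^{-1/2}$ in (a) is sharp.

Finally, the $O(1/n)$ bound does not need Assumptions~\ref{ass:noise} and~\ref{ass:prior}. Consider a prior $N(\beta,\Sigma)$ on $\R^{Kd}$. Let $F_i\in\R^{Kd}$ contain $X_i$ in block $A_i$ and zeros elsewhere, and regard $G$ as a block-diagonal matrix. The greedy rule uses the ridge estimate
\[
\hat\theta=(\Sigma^{-1}+G)^{-1}\Big(\Sigma^{-1}\beta+\sum_i\xi_iF_iR_i\Big),
\]
which is the posterior mean if the noise is Gaussian. Let $J$ be the Bayesian regret of this policy. Define $\overline J$ as before, with $\overline V(k)=\E\max_aX^\top\tilde\theta_a$ and $\tilde\theta\sim N(\beta,\Sigma-(\Sigma^{-1}+kI)^{-1})$.

\begin{proposition}\label{prop:robust}
Let $\kappa<\infty$. The bound \eqref{eq:rate} holds for every $\Sigma\succ0$, and for every noise law with mean zero, unit variance and $\E|\eta|^3<\infty$.
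\end{proposition}

\section{Guarantees for Optimized Exploration}
\label{sec:opt}

Let $\Omega=\prod_t[\underline\eps_t,1]$, where the $\underline\eps_t\in[0,1]$ are minimum exploration rates. Following~\cite{source}, the \emph{Planner} uses a minimizer of $\overline J$ over $\Omega$. In each period, \emph{MPC} takes the current posterior as its prior, selects (measurably) a minimizer of $\overline J$ for the remaining periods, and applies the first rate of that plan. Write $J^{\rm Plan}$ and $J^{\rm MPC}$ for their true Bayesian regrets.

A uniform error bound cannot justify these algorithms, because $\sup_\eps|J-\overline J|$ can be of order $n$ (Section~\ref{sec:examples}). We use optimality instead. At a minimizer, the total marginal value of further exploration is at most its cost, and by \eqref{eq:finite} this marginal value also controls the error. Define
\[
\chi=\max_{t\ge2}\frac{n_t}{n_{t-1}^{3/2}},\qquad
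D=\bar h\big(K\rho+\chi\sqrt{K^3d\log K}\big).
\]

\begin{theorem}\label{thm:opt}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:prior} hold and $\kappa<\infty$. For all $T$, all batch sizes and all $\Omega$:
\begin{itemize}
\item[(a)] $J(\eps)\le\overline J(\eps)+D$ at every local minimizer $\eps$ of $\overline J$ over $\Omega$;
\item[(b)] $J^{\rm MPC}\le\min_\Omega\overline J+(T-1)D$;
\item[(c)] $\min_\Omega\overline J\le\min_\Omega J+C(1+\chi)$.
\end{itemize}
In particular,
\[
J^{\rm Plan}\le\min_\Omega J+C(1+\chi),\qquad J^{\rm MPC}\le\min_\Omega J+CT(1+\chi).
\]
\end{theorem}

In the proportional regime $\chi\to0$, so both excess regrets are bounded above independently of $n$. For equal batches of any size we have $\chi\le1$, and the guarantee for the Planner is then also independent of the horizon.

\section{Examples}
\label{sec:examples}

The following calculations show which features of Theorem~\ref{thm:finite} are necessary.

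\paragraph{Dependence on the Problem Parameters}
Let $\beta_a=0$ and $\Sigma_a=\nu I$. Let $\mu$ be rotation invariant with $\kappa<\infty$ and $\E\|X\|\ge\sqrt d/2$. Then $M=\kappa I$, and the proof of Theorem~\ref{thm:exact} gives
\[
k_t^2\big(\overline V(k_t)-\E V(G_t)\big)\to\Big(\kappa-\frac{\gamma_t}{\alpha_t}\Big)\frac{\E\|X\|\ \E\max_aZ_a}{2\sqrt\nu}\asymp\kappa\sqrt{\frac{d\log K}{\nu}} .
\]
This matches $\lim_kk^2h(k)u(k)$ up to an absolute constant, jointly in $\kappa$, $d$, $K$ and $\nu$.

\paragraph{Two Items and Two Periods}
Let $K=T=2$, $X\equiv1$, $\beta_a=0$, $\Sigma_a=\nu$, $n_1=n_2=n/2$ and $\eps_2=0$. Then $V=\sqrt{(\sigma_1^2+\sigma_2^2)/(2\pi)}$. Write $k=k_2$.
\begin{itemize}
\item \textbf{Fixed prior.} If $\nu=1$ and $\eps_1=1$, then $W=1/(2\sqrt\pi)$ and $J-\overline J\sim2/(\sqrt\pi\,n)$.
\item \textbf{Concentrated prior.} If $\eps_1=1$ and $\nu=1/k=4/n$, then $G_a\sim\mathrm{Bin}(2k,1/2)$ and $\bar\sigma_a^2=1/(2k)$. Moreover
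\[
\bar\sigma_a^2-\E\sigma_a^2=\E\frac{(G_a-k)^2}{4k^2(k+G_a)}\ge\frac1{24k^2}.
\]
Concavity of the square root gives $J-\overline J\ge1/(16\sqrt n)$. So the prior-uniform rate $n^{-1/2}$ is sharp.
\item \textbf{Rare exploration.} If $\nu=1$ and $\eps_1=1/(2n)$, then $k=1/8$ and $\overline V(k)=1/(3\sqrt\pi)$. The explore group is nonempty with probability at most $1/4$, so $\E V\le1/(4\sqrt\pi)$. Hence $J-\overline J\ge n/(24\sqrt\pi)$.
\end{itemize}

\section{Conclusion}
\label{sec:conclusion}

For a fixed schedule and proportional batches, the objective of~\cite{source} differs from Bayesian regret by $(\Gamma+o(1))/n$, and a fourth moment is exactly what this rate requires. Minimizing the objective costs at most an additive constant in true regret.

The finite-sample bounds are most informative when each item receives more than about $\kappa\ge d$ observations. We do not analyze diagonal covariance approximations, misspecified priors, or the convergence of gradient descent to a global minimizer. Our benchmark for MPC is the best fixed schedule, and we do not compare it with the best adaptive one.

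\appendix
\section{Appendix}
\label{sec:appendix}

We use two results of Tropp~\cite[Theorems 3.6 and 1.1]{tropp} on a sum $S=\sum_iS_i$ of independent symmetric $d\times d$ matrices. First, for $\vartheta>0$ and $z\in\R$,
\begin{equation}\label{eq:master}
\Prob(\lambda_{\max}(S)\ge z)\le \exp(-\vartheta z)\,\tr\exp\Big(\sum_i\log\E\exp(\vartheta S_i)\Big).
\end{equation}
Second, suppose $0\preceq S_i\preceq LI$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\E S$. For $\omega\in[0,1]$,
\begin{equation}\label{eq:chernoff}
\begin{aligned}
\Prob(\lambda_{\min}(S)\le(1-\omega)\mu_-)&\le d\exp(-\omega^2\mu_-/(2L)),\\
\Prob(\lambda_{\max}(S)\ge(1+\omega)\mu_+)&\le d\exp(-\omega^2\mu_+/(3L)).
\end{aligned}
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:max}}
Let $Y_a=m_a+\bar\sigma_aZ_a$, and let $a^*$ be the almost surely unique maximizer. The variable $\zeta_a=(\max_{b\ne a}Y_b-m_a)/\bar\sigma_a$ is independent of $Z_a$. With $\phi$ the standard normal density, define
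\[
g_a=\E[Z_a\one\{a^*=a\}]=\E\phi(\zeta_a).
\]
This lies in $(0,1)$ and is continuous in $\bar\sigma$. Also $\sum_ag_a=\E Z_{a^*}\le\E\max_aZ_a\le\sqrt{2\log K}$. It remains to prove \eqref{eq:max}, which also identifies $g$ as the gradient.

Put $H_a=(\sigma_a-\bar\sigma_a)Z_a$. The middle term of \eqref{eq:max} is the mean of
\[
\mathcal R=\max_b(Y_b+H_b)-(Y_{a^*}+H_{a^*})\ge0 .
\]
Let $d_a=|Y_a-\max_{b\ne a}Y_b|=\bar\sigma_a|Z_a-\zeta_a|$. If $\mathcal R>0$, the maximum is attained at some $b\ne a^*$, and $Y_{a^*}-Y_b=d_b\ge d_{a^*}$. Then $\mathcal R\le(|H_b|-d_b/2)+(|H_{a^*}|-d_{a^*}/2)$. So in all cases
\[
\mathcal R\le\sum_a(|H_a|-d_a/2)_+=\sum_a\bar\sigma_a\big(t_a|Z_a|-|Z_a-\zeta_a|/2\big)_+,
\qquad t_a=\frac{|\sigma_a-\bar\sigma_a|}{\bar\sigma_a}.
\]
It suffices to show that $\E(t|Z|-|Z-\zeta|/2)_+\le4t^2$ for all $t\ge0$ and $\zeta\in\R$.

For $t\ge1/4$, the left side is at most $t\le4t^2$. For $t<1/4$ it vanishes when $\zeta=0$, so let $\zeta\ne0$. The integrand is supported where $|z-\zeta|\le2t|z|$. There $\frac23|\zeta|\le|z|\le2|\zeta|$, so the support has length at most $8t|\zeta|$. Since $z^2\phi(z)\le0.3$, on the support we have $t|z|\phi(z)\le0.45\,t/|\zeta|$. The integral is therefore at most $3.6t^2$. \qed

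\paragraph{Proof of Lemma~\ref{lem:design}}
Drop the index $a$ and set
\[
B=\Sigma^{-1}+G,\quad\bar B=\Sigma^{-1}+kI,\quad\Delta=G-kI,\quad y=\bar B^{-1}x,\quad q=k\|y\|^2 .
\]
Write $w=\sigma^2$ and $\bar w=\bar w(k)=\bar\sigma^2$.

\emph{Step 1: deterministic bounds.} In an eigenbasis of $\Sigma$, with eigenvalues $\nu_j$,
\begin{gather*}
\bar w=\sum_j\frac{x_j^2k\nu_j^2}{1+k\nu_j},\qquad
q=\sum_j\frac{x_j^2k\nu_j^2}{(1+k\nu_j)^2}=k\frac{\partial\bar w}{\partial k},\\
\bar w(k)-\bar w(k/2)=\sum_j\frac{x_j^2k\nu_j^2}{(1+k\nu_j)(2+k\nu_j)}.
\end{gather*}
It follows that
\begin{equation}\label{eq:det}
q\le\frac{\|x\|^2}{k},\qquad(1+k\nu_-)q\le\bar w\le(1+k\nu_+)q,\qquad\bar w(k)-\bar w(k/2)\le q,
\end{equation}
and hence
\begin{equation}\label{eq:deriv}
\frac{\partial\bar\sigma}{\partial k}=\frac{q}{2k\bar\sigma}\le\frac{\|x\|}{2k^{3/2}\sqrt{1+k\nu_-}}.
\end{equation}

\emph{Step 2: the lower tail.} Let $\mathcal E=\{G\succeq(k/2)I\}$. Since $\exp(-z)\le1-z+z^2/2$ for $z\ge0$,
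\[
\E\exp(-\vartheta b_iX_iX_i^\top)\preceq\exp\big(p_i(-\vartheta+\vartheta^2\kappa/2)\big)I .
\]
Applying \eqref{eq:master} to $-G$ gives $\Prob(\mathcal E^c)\le d\exp(-\vartheta k/2+\vartheta^2\kappa k/2)$. Taking $\vartheta=1/(2\kappa)$ yields $\Prob(\mathcal E^c)\le\psi=\psi(k)$.

\emph{Step 3: the bias.} The resolvent identity, applied twice, gives
\begin{equation}\label{eq:resolvent}
\bar w-w=r-\ell,\qquad\ell=y^\top\Delta y,\qquad r=y^\top\Delta B^{-1}\Delta y\ge0 .
\end{equation}
We have $\E\Delta=0$ and $\E\Delta^2=\sum_i(p_iM-p_i^2I)\preceq\kappa kI$, so $\E\|\Delta y\|^2\le\kappa q$. On $\mathcal E$ we have $B^{-1}\preceq(2/k)I$. Therefore
\[
\E\ell=0,\qquad\E\ell^2\le\kappa q^2/k,\qquad\E[r\one_{\mathcal E}]\le2\kappa q/k .
\]
Since $r\le\bar w+\ell$, Cauchy--Schwarz gives
\begin{equation}\label{eq:bad}
\E[r\one_{\mathcal E^c}]\le\bar w\psi+q\sqrt{\psi\kappa/k}.
\end{equation}
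Using $\sqrt{\psi\kappa/k}\le(\psi+\kappa/k)/2$ and $q\le\bar w$, we obtain
\begin{equation}\label{eq:bias}
0\le\E[\bar w-w]=\E r\le\tfrac52\kappa q/k+\tfrac32\bar w\psi .
\end{equation}

\emph{Step 4: the second moment.} Let $z=\bar w-w$, so that $(\sigma-\bar\sigma)^2\le z^2/\bar w$. There are three cases.
\begin{itemize}
\item If $z\le0$, then $z^2\le\ell^2$ by \eqref{eq:resolvent}.
\item If $z>0$ and $\mathcal E$ holds, then $w\ge\bar w(k/2)$, so $z\le q$ by \eqref{eq:det}. Thus $z^2=zr-z\ell\le qr+(z^2+\ell^2)/2$, which gives $z^2\le\ell^2+2qr$.
\item If $z>0$ and $\mathcal E$ fails, we use $(\sigma-\bar\sigma)^2\le\bar w$.
\end{itemize}
Together these show that
\begin{equation}\label{eq:second}
\E(\sigma-\bar\sigma)^2\le\frac{\E\ell^2+2q\,\E[r\one_{\mathcal E}]}{\bar w}+\bar w\psi\le\frac{5\kappa q^2}{k\bar w}+\bar w\psi .
\end{equation}
By \eqref{eq:det}, $q^2/\bar w^{3/2}\le\|x\|k^{-1/2}(1+k\nu_-)^{-3/2}$. Also $\bar\sigma\le\sqrt{\nu_+}\|x\|$. Dividing \eqref{eq:second} by $\bar\sigma$ proves the second claim.

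For the first claim we use the identity
\begin{equation}\label{eq:sqrt}
2\bar\sigma(\bar\sigma-\sigma)=(\bar w-w)+(\sigma-\bar\sigma)^2 .
\end{equation}
By \eqref{eq:bias}, \eqref{eq:second} and \eqref{eq:det}, its expectation is nonnegative and at most $\frac{15}2\kappa q/k+\frac52\bar w\psi\le h(k)q/k$. Now divide by $2\bar\sigma$ and use the equality in \eqref{eq:deriv}. \qed

\paragraph{Proof of Theorem~\ref{thm:finite}}
For $x\ne0$, apply Lemma~\ref{lem:max} with $m_a=x^\top\beta_a$ and $\bar\sigma_a=\sigma_a(x,kI)$. The bound \eqref{eq:deriv} justifies differentiation under the expectation. Since $\E\|X\|\le\sqrt d$,
\begin{equation}\label{eq:Vprime}
0\le\overline V'(k)=\E_X\sum_ag_a\frac{\partial\bar\sigma_a}{\partial k}\le u(k).
\end{equation}
This step does not use $\kappa<\infty$.

The weights $g_a$ are positive and do not depend on the realized designs. Taking expectations in \eqref{eq:max} and applying Lemma~\ref{lem:design} to each item gives
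\[
-4K\|x\|e(k)\le f(\bar\sigma)-\E f(\sigma)\le h(k)\sum_ag_a\frac{\partial\bar\sigma_a}{\partial k}.
\]
Averaging over $x\sim\mu$ proves \eqref{eq:finite}, and \eqref{eq:rate} follows from \eqref{eq:diff}. \qed

\paragraph{Proof of Theorem~\ref{thm:exact}}
Fix $t\in\mathcal T$ and write $k=k_t$, $G=G_t$ and $c=\gamma_t/\alpha_t$. Then $k/n\to\alpha_t$ and $\sum_ip_i^2/k\to c\le1/K$. We use the notation from the proof of Lemma~\ref{lem:design} for each item. By \eqref{eq:max}, \eqref{eq:resolvent} and \eqref{eq:sqrt},
\begin{equation}\label{eq:expand}
\Big|\overline V(k)-V(G)-\E_X\sum_a\frac{g_a}{2\bar\sigma_a}(r_a-\ell_a)\Big|\le\mathcal Q:=4\,\E_X\sum_a\frac{(\sigma_a-\bar\sigma_a)^2}{\bar\sigma_a}.
\end{equation}
The $\ell_a$ have mean zero over the designs.

\emph{Finite fourth moment.} Lemma~\ref{lem:design} gives $\E\mathcal Q=O(k^{-3})$. Fix $x\ne0$ and an item. By the central limit theorem in each batch, $\Xi_n=\Delta/\sqrt k$ converges in law to a centered symmetric Gaussian matrix $\Xi$, and $\E\Xi_n^2\to\E\Xi^2=M-cI$. Convergence in law together with convergence of the means makes $\|\Xi_n\|_F^2$ uniformly integrable. Moreover $ky\to x$, and $kB^{-1}\to I$ in probability. Hence
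\begin{equation}\label{eq:weak}
k^2r=(ky)^\top\Xi_n(kB^{-1})\Xi_n(ky)\Rightarrow\|\Xi x\|^2 .
\end{equation}
On $\mathcal E$ we have $k^2r\le2\|x\|^2\|\Xi_n\|_F^2$, while $k^2\E[r\one_{\mathcal E^c}]\to0$ by \eqref{eq:bad}. Therefore $k^2\E r\to x^\top(M-cI)x$.

By \eqref{eq:sqrt}, Lemma~\ref{lem:design} and \eqref{eq:deriv},
\[
0\le\frac{k^2g_a\E r_a}{2\bar\sigma_a}\le k^2\,\E[\bar\sigma_a-\sigma_a]\le\frac{\bar h\|x\|}{2\sqrt{\nu_-}} .
\]
Since $\bar\sigma_a\to\sigma_a^*$ and $g_a\to g_a^*$, dominated convergence in $x$ gives
\[
k^2\big(\overline V(k)-\E V(G)\big)\to\tr\big(W(M-cI)\big).
\]
The limit is positive, because $M-I=\E(XX^\top-I)^2\succeq0$, $c\le1/2$ and $W\succ0$. Summing over $t$ in \eqref{eq:diff} proves the theorem in this case.

\emph{Infinite fourth moment.} Here $\Gamma=\infty$, because $W\succ0$. Choose $R_0$ with $\E[XX^\top\one\{\|X\|\le R_0\}]\succeq\frac34I$. Applying \eqref{eq:chernoff} with $\omega=1/3$ to the truncated summands gives $\Prob(\mathcal E^c)\le d\exp(-k/(24R_0^2))$. On $\mathcal E$ we have $|w-\bar w|\le2\|x\|^2/k$. Also $w,\bar w\le\nu_+\|x\|^2$ always, and $\bar w\ge\nu_-\|x\|^2/2$ once $k\nu_-\ge1$. Hence $\E\mathcal Q\le Ck^{-2}$ for large $k$.

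Now fix any $R>0$. Let $S_i=X_iX_i^\top$ if $\|X_i\|\le R$, and let $S_i=\E[XX^\top\mid\|X\|>R]$ otherwise. The $S_i$ are bounded, positive semidefinite and iid with mean $I$. The matrix $\sum_ib_iS_i$ is a conditional expectation of $\sum_ib_iX_iX_i^\top$. Let $\tilde r$ be the quantity $r$ for this modified design. Since $\E r=\E[x^\top B^{-1}x]-x^\top\bar B^{-1}x$ and $B\mapsto x^\top B^{-1}x$ is convex, we have $\E r\ge\E\tilde r$.

The convergence \eqref{eq:weak} applies to $\tilde r$, with $\E S_1^2$ in place of $M$. Fatou's lemma gives $\liminf k^2\E r\ge x^\top(\E S_1^2-cI)x$. Applying Fatou's lemma again, now over $x$ in \eqref{eq:expand},
\[
\liminf k^2\big(\overline V(k)-\E V(G)\big)\ge\E\big[\|X\|^2X^\top WX\,\one\{\|X\|\le R\}\big]-\tr W-C .
\]
The constant $C$ does not depend on $R$. Letting $R\to\infty$ shows that $n(J-\overline J)\to\infty$.

It remains to show that $J-\overline J\to0$. Let $\omega\le1/2$. By monotonicity of $V$ and \eqref{eq:Vprime},
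\begin{equation}\label{eq:sandwich}
\max_a\|G_a-kI\|_{\rm op}\le\omega k\quad\Longrightarrow\quad|V(G)-\overline V(k)|\le\omega k\,u(k/2)\le4\omega k\,u(k).
\end{equation}
So $k|V(G)-\overline V(k)|\to0$ in probability, by the law of large numbers. If $\mathcal E$ holds for every item, then $V(G)$ and $\overline V(k)$ both lie in $[\overline V(k/2),V^*]$, which has length at most $C/k$ by \eqref{eq:Vprime}. The complementary event has exponentially small probability, and $V$ is bounded. Hence $k\,\E|V(G)-\overline V(k)|\to0$, and \eqref{eq:diff} finishes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:realized}}
(a) Let $\omega_t=\sqrt{3L\Lambda/k_t}\le1/2$. By \eqref{eq:chernoff} and a union bound, with probability at least $1-\delta$ we have $\|G_{t,a}-k_tI\|_{\rm op}\le\omega_tk_t$ for all $a$ and all $t\in\mathcal T$. Then \eqref{eq:sandwich} gives
\[
|V(G_t)-\overline V(k_t)|\le\frac{\sqrt{24L\Lambda d\log K}}{k_t\sqrt{1+k_t\nu_-}},
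\]
and we sum using \eqref{eq:diff}.

(b) In \eqref{eq:expand}, both $\mathcal Q$ and the term containing the $r_a$ are nonnegative with mean $O(k^{-2})$. The term containing the $\ell_a$ is $-k^{-2}\sum_a\tr(W_{a,k}\Delta_a)$, where
\[
W_{a,k}=\E_X\Big[\frac{g_a}{2\bar\sigma_a}(ky_a)(ky_a)^\top\Big]\to W_a
\]
by dominated convergence. Since $\Delta_a=O_P(\sqrt n)$,
\[
\sqrt n(\widehat J-\overline J)=-\sum_{t\in\mathcal T}\frac{\lambda_t(1-\eps_t)}{\alpha_t^2}\,\frac1{\sqrt n}\sum_{i\text{ before }t}(Y_i-\E Y_i)+o_P(1),
\]
where $Y_i=\xi_iX_i^\top W_{A_i}X_i$. The $Y_i$ are independent, have finite variance, and are identically distributed within each batch. The central limit theorem in each batch gives the claim. \qed

\paragraph{Proof of Proposition~\ref{prop:robust}}
Fix an active period, with $k=k_t$, and a user $x$. The true and approximate greedy rewards are both positively homogeneous in $x$. So it suffices to bound their difference by $Ck^{-2}$ uniformly over $\|x\|=1$. Given any design, both rewards are at most $\E\|\theta\|$ in absolute value. We may therefore assume $k\ge4/\nu_-$, where $\nu_\pm$ are now the extreme eigenvalues of $\Sigma$. The event $\mathcal E=\{G\succeq(k/2)I\}$ fails with probability at most $K\psi(k)$.

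\emph{Replacing the noise.} We use Lindeberg's replacement method. Condition on the explored users and their items, and suppose $\mathcal E$ holds. Then $\hat\theta$ is a function of $\theta+z$, where $z=G^{-1}\sum_i\xi_iF_i\eta_i$ is independent of $\theta$. Write $a(\theta+z)$ for the chosen item, and let $\varphi_a(\theta)$ be $x^\top\theta_a$ times the prior density. The expected reward given $z$ is
\[
\Psi(z)=\sum_a\int\one\{a(v)=a\}\,\varphi_a(v-z)\,dv .
\]
The third derivatives of $\Psi$ are bounded by $\sum_a\|\nabla^3\varphi_a\|_{L^1}\le C$, whatever the function $a(\cdot)$ is.

Replace the $\eta_i$ by standard normals one at a time. The first two moments agree, so by Taylor's theorem $\E\Psi(z)$ changes in total by at most
\[
C\sum_i\xi_i\|G^{-1}F_i\|^3\le Ck^{-3}\sum_i\xi_i\|X_i\|^3 .
\]
The mean of the last sum is $Kk\,\E\|X\|^3$. Including the contribution of $\mathcal E^c$, passing to Gaussian noise changes the expected reward by at most $Ck^{-2}$.

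\emph{Replacing the design.} Let $P=I_K\otimes x$, so that $P^\top P=I_K$. Under Gaussian noise, the expected reward given the design is $F(Q)$, where
\[
F(Q)=\E\max_a(P^\top\beta+Q^{1/2}Z)_a,\qquad Q=P^\top\big(\Sigma-(\Sigma^{-1}+G)^{-1}\big)P .
\]
The approximate reward is $F(\bar Q)$, where $\bar Q$ has $kI$ in place of $G$. On $\mathcal E$ we have $\|Q-\bar Q\|_{\rm op}\le2/k$, and both matrices lie in the compact convex set $\{(\nu_-/2)I\preceq Q\preceq\nu_+I\}$. Differentiating the Gaussian density shows that $F$ has bounded first and second derivatives on this set, uniformly over $\|x\|=1$. So the remainder
\[
F(Q)-F(\bar Q)-\langle\nabla F(\bar Q),Q-\bar Q\rangle
\]
is at most $Ck^{-2}$ in absolute value on $\mathcal E$, and at most $C$ on $\mathcal E^c$.

Finally, the block-diagonal matrix $\Delta=G-kI$ satisfies $\E\Delta=0$ and $\E\Delta^2\preceq\kappa kI$. The proof of \eqref{eq:bias} therefore applies in $\R^{Kd}$, with $K\psi$ in place of $\psi$. Applied to all unit vectors, it gives $\|\E Q-\bar Q\|_{\rm op}\le Ck^{-2}$. Hence $|\E F(Q)-F(\bar Q)|\le Ck^{-2}$. \qed

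\paragraph{Proof of Theorem~\ref{thm:opt}}
(a) We show that every local minimizer satisfies
\begin{equation}\label{eq:marginal}
\sum_{t\in\mathcal T}n_t(1-\eps_t)\overline V'(k_t)\le K\rho+\chi\sqrt{K^3d\log K}.
\end{equation}
The claim then follows from \eqref{eq:diff} and \eqref{eq:finite}.

If all rates equal $1$, the sum is empty. Otherwise let $\tau$ be the first period with $\eps_\tau<1$, and raise $\eps_\tau$ by a small $z>0$. The period-$\tau$ term of $\overline J$ grows by at most $zn_\tau\rho$, and each later $k_t$ grows by $zn_\tau/K$. Local minimality gives
\[
\sum_{t>\tau}n_t(1-\eps_t)\big(\overline V(k_t+zn_\tau/K)-\overline V(k_t)\big)\le zn_\tau\rho .
\]
All summands are nonnegative. Drop those with $k_t=0$, divide by $zn_\tau/K$, and let $z\downarrow0$. This bounds the contribution of $t>\tau$ to \eqref{eq:marginal} by $K\rho$. No period before $\tau$ is active. If $\tau$ itself is active, then $\tau\ge2$ and $k_\tau\ge n_{\tau-1}/K$. Its contribution is at most $n_\tau u(k_\tau)\le\chi\sqrt{K^3d\log K}$.

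(b) Let $\mathcal H_t$ be the exploration history before period $t$, and let $\E_t$ be expectation given $\mathcal H_t$. The rates chosen by MPC are functions of this history. So the posterior is Gaussian and independent across items, with covariances at most $\nu_+I$. Theorem~\ref{thm:finite} therefore applies with this posterior as the prior, and with the same $\bar h$.

Write $V_t$, $\overline V_t$, $V_t^*$ and $\rho_t$ for the quantities of the problem that starts at period $t$ from this posterior. Both $V_t^*$ and $\rho_t$ are martingales. Let $\eps_{t:T}$ be the plan made at period $t$, and let $\Phi_t$ be its objective value, with $\Phi_{T+1}=0$. The first term of $\Phi_t$, which we call $c_t$, equals the true expected regret of period $t$ given $\mathcal H_t$.

For $j>t$, put $k_j'=K^{-1}\sum_{t<l<j}n_l\eps_l$ and $k_j=k_j'+n_t\eps_t/K$. Let $G$ denote the designs collected in period $t$ alone. Given $\mathcal H_t$ and $G$, the actual update of the posterior mean in period $t$ and the simulated update in $\overline V_{t+1}(k'_j)$ are independent Gaussians. Their covariances add up to that of a single update with designs $G_a+k_j'I$. These are designs of size $k_j$. So for $k_j>0$, \eqref{eq:finite} gives
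\[
\E_t\overline V_{t+1}(k_j')=\E_tV_t(G_1+k_j'I,\dots,G_K+k_j'I)\ge\overline V_t(k_j)-\bar h\,\overline V_t'(k_j).
\]
For $k_j=0$, the left side equals $\overline V_t(0)$.

The tail $\eps_{t+1:T}$ is feasible at period $t+1$, so its objective value there is at least $\Phi_{t+1}$. Using \eqref{eq:marginal} for the problem that starts at $t$,
\begin{align*}
c_t+\E_t\Phi_{t+1}&\le\Phi_t+\bar h\sum_{j>t,\ k_j>0}n_j(1-\eps_j)\overline V_t'(k_j)\\
&\le\Phi_t+\bar h\big(K\rho_t+\chi\sqrt{K^3d\log K}\big).
\end{align*}
Take expectations and sum over $t<T$. Since $\E\rho_t=\rho$ and $c_T=\Phi_T$, we obtain $J^{\rm MPC}=\sum_t\E c_t\le\Phi_1+(T-1)D$.

(c) We first find a constant $b$, depending only on $K$, $\mu$ and the prior, such that for every schedule and every period,
\begin{equation}\label{eq:shift}
\E V(G_t)\le\overline V(k_t+b).
\end{equation}
By \eqref{eq:deriv}, \eqref{eq:Vprime} and dominated convergence, $k^2\overline V'(k)\to\tr W>0$. Since $e(k)=O(k^{-3})$, there is $k_*>0$ such that $\overline V(k+1)-\overline V(k)\ge4K\sqrt d\,e(k)$ for all $k\ge k_*$. By \eqref{eq:finite}, any $b\ge1$ works when $k_t\ge k_*$.

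Suppose instead that $k_t<k_*$. Since each $p_i\le1/2$, item $1$ has no observations with probability $\prod_i(1-p_i)\ge4^{-k_*}$. On that event $V(G_t)\le V^\circ$, where $V^\circ$ is the value with standard deviations $(0,\sigma_2^*,\dots,\sigma_K^*)$. We have $V^\circ<V^*$ because $g_1>0$. Thus $\E V(G_t)\le V^*-4^{-k_*}(V^*-V^\circ)$, which is at most $\overline V(b)$ for large $b$. This proves \eqref{eq:shift}.

Now take any $\eps\in\Omega$. Raise its rates toward $1$ in order of time, until $Kb$ expected explorations have been added or all rates equal $1$. The resulting schedule $\eps^+$ lies in $\Omega$. If all its rates equal $1$, then $\overline J(\eps^+)=n\rho\le J(\eps)+Kb\rho$.

Otherwise let $\tau$ be the first period with $\eps_\tau^+<1$. For $t>\tau$ we have $k_t^+=k_t+b$, so $\overline V(k_t^+)\ge\E V(G_t)$ by \eqref{eq:shift}. If $\tau=1$, the same inequality holds at $t=\tau$, with equality. If $\tau\ge2$, couple the two schedules so that $G_{\tau,a}\preceq G_{\tau,a}^+$ for all $a$. Since $k_\tau^+\ge n_{\tau-1}/K$, \eqref{eq:finite} gives
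\[
\E V(G_\tau)\le\E V(G_\tau^+)\le\overline V(k_\tau^+)+Cn_{\tau-1}^{-3},
\]
and $n_\tau n_{\tau-1}^{-3}\le\chi$. Because $1-\eps_t^+\le1-\eps_t$ and $\E V(G_t)\le V^*$, we conclude that
\begin{align*}
\overline J(\eps^+)&\le\rho\sum_tn_t\eps_t+Kb\rho+\sum_tn_t(1-\eps_t^+)\big(V^*-\E V(G_t)\big)+C\chi\\
&\le J(\eps)+Kb\rho+C\chi .
\end{align*}
Minimizing over $\eps$ proves (c). The last two claims of the theorem follow by combining (c) with (a) and (b). \qed

\end{document}
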